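\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[round]{natbib}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\varepsilon}

\title{The Limits of Quotas in a Search Model of Statistical Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu and Norman argue that a quota eliminates steady state discrimination in a search market with two skill levels and one high tech sector. We determine how far this extends. Suppose that firms use hiring thresholds, the top sector screens both groups, and the least skilled accept any job. Then an employment quota in all high tech sectors guarantees equal outcomes for equally skilled workers if and only if there are at most two skill levels or at most two such sectors. With three of each, we construct unregulated equilibria in which two identical groups have the same employment and hiring rates in every sector, while their allocations of skills to jobs are almost disjoint. No policy that reacts only to unequal head counts removes these equilibria. A hiring quota that gives extra weight to newly displaced workers succeeds with any number of skills and sectors, provided that indifferent workers behave alike in both groups.
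\end{abstract}

\section{Introduction}

A \emph{quota} requires each group to be represented in a given type of job in proportion to its size. It can be enforced by counting heads, without access to the information on which firms base their decisions. Whether equal head counts lead to equal treatment is an equilibrium question. In the classical models of statistical discrimination they need not, because the groups may still invest differently in skills \citep{CL,MN}.

\citet{GN} reach the opposite conclusion in a search model with exogenous skills. If qualified women accept low tech jobs while qualified men wait, then unemployed women are less likely to be qualified. High tech firms respond with a tougher standard, which makes waiting unattractive for women. A quota in the high tech sector breaks this loop. Their market has two skill levels and one sector that screens its applicants. We allow $n$ skill levels and $K$ high tech sectors, impose the quota in each of these sectors, and find exactly when the conclusion survives.

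On the positive side, an employment quota works with two high tech sectors and any number of skills. It also works with two skills and any number of sectors, given Gu and Norman's assumption that the unqualified accept every offer. Both results concern steady states in which firms use thresholds and the top sector screens both groups.

Our main result is that in every other case there is not even an approximate guarantee. For any $n,K\geq3$ we construct an equilibrium of an \emph{unregulated} market in which men and women have the same unemployment rate, and the same employment and hiring rates in every sector. Almost all workers have one of the two lowest skill levels. Among men, the more skilled hold the better jobs. Among women the assignment is reversed, and the average value of search is an arbitrarily small fraction of that for men. Since all head counts are already equal, this equilibrium survives every policy that is triggered only by unequal head counts.

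We also show that it matters what is counted. If the quota counts hires and covers low tech firms too, it can fail even in Gu and Norman's own economy. On the other hand, a quota on a suitably weighted count of hires works for all $n$ and $K$, provided that indifferent workers behave alike in the two groups. The only additional thing the regulator must observe is whether a recruit has just been displaced from a previous job.

Like Gu and Norman, we take wages as given and study steady states. The main construction is a worst case. It uses low turnover, widely spaced wages and signal densities with jumps, and we do not offer it as a calibration.

Quotas are known to be effective in some other models, such as those of \citet{HC} and \citet{EL}. \citet{Fryer} studies discrimination at two levels of a hierarchy, and \citet{JP} study screening from an adversely selected pool of unemployed. \citet{Dwork} point out that a decision maker can meet a parity requirement by deliberately selecting the wrong members of a group. In our construction the wrong members are selected by profit maximizing firms with correct beliefs and no constraints. It also differs from the patronizing equilibria of \citet{CL}, in which the quota binds and the groups end up with different skills. Our positive results recover an allocation from sector shares, and so resemble the demand inversion of \citet{BGH}. Their substitutes condition can fail here, because a lower standard at the top may lead workers to refuse bottom jobs and thereby raise employment in the middle. See \citet{FM} and \citet{Onuchic} for surveys.

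\section{The Model}

Time is discrete, and all agents are risk neutral with discount factor $\beta\in(0,1)$. A fraction $\lambda^j>0$ of the workers belongs to group $j\in\{m,f\}$, which firms observe. In each group a fraction $\psi_i>0$ has skill $i\in\{1,\dots,n\}$, which firms do not observe. We take $n\geq2$.

The sectors are $k=0,1,\dots,K$, with wages $w_0<w_1<\dots<w_K$. The flow value of unemployment is $b\in[0,w_0)$. A worker of skill $i$ produces $y_{ik}\geq0$ in sector $k$. Each period she is exogenously \emph{displaced} with probability $\phi\in(0,1)$, and otherwise dismissed with probability $r_{ik}$, which is nonincreasing in $i$. The separation rate and the firm's value of the match are
\[
\delta_{ik}=\phi+(1-\phi)r_{ik},\qquad W_{ik}=\frac{y_{ik}-w_k}{1-\beta(1-\delta_{ik})},
\]
and we assume that $W_{ik}$ is nondecreasing in $i$. Sector $0$ is \emph{low tech}: $y_{i0}=y_0>w_0$ and $r_{i0}=0$ for all $i$. We call the other sectors \emph{high tech}.

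Every unemployed worker meets one firm per period, which is from sector $k$ with endogenous probability $p_k$. The firm sees a signal $\theta\in[0,1]$ with density $f_i$, positive on $(0,1)$. Each ratio $f_{i+1}/f_i$ is strictly increasing, possibly with jumps. Hence $A_i(s)=\int_s^1f_i$ is strictly decreasing in $s$, and strictly increasing in $i$ for $0<s<1$. An accepted job starts in the next period. Entry is free, and a vacancy costs $c>0$ per period.

The model of \citet{GN} is the case $n=2$, $K=1$, $y_{11}=0$, $r_{11}=r$, $r_{21}=0$.\footnote{Two conventions differ. Their workers are paid in the period of the meeting, which changes only the formula for their critical offer probability $Q^*$. Their entry condition weights the groups by population shares, whereas we use shares in the pool of unemployed.}

\section{Equilibria and Quotas}

A firm in sector $k$ makes an offer to a worker from group $j$ if $\theta\geq s_k^j$, where $s_0^j=0$. Let $q_{ik}^j=p_kA_i(s_k^j)$ be the probability of such an offer, and $\alpha_{ik}^j$ the probability that it is accepted.

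\subsection{Steady State Conditions}

Let $u_i^j$ and $E_{ik}^j$ be unemployment and employment per member of group $j$. Define
\[
z_{ik}^j=q_{ik}^j/\delta_{ik},\qquad x_{ik}^j=\alpha_{ik}^jz_{ik}^j.
\]
Inflows equal outflows when
\begin{equation}\label{ss}
E_{ik}^j=u_i^jx_{ik}^j,\qquad u_i^j=\frac{\psi_i}{1+\sum_kx_{ik}^j}.
\end{equation}
Each $z_{ik}^j$ is nondecreasing in $i$. We say that \emph{the top sector screens} if $z_{iK}^j$ is strictly increasing in $i$ for both groups. This holds whenever $p_K>0$ and both thresholds $s_K^j$ are interior. In Gu and Norman's model with $r>0$ it holds whenever the high tech sector employs members of both groups.

\subsection{Workers' Optimization}

Write the value of unemployment as $R_i^j/(1-\beta)$. A job in sector $k$ adds $(w_k-R_i^j)/(1-\beta(1-\delta_{ik}))$ to this value. So the reservation wage $R_i^j$ is the unique solution to
\begin{equation}\label{res}
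R_i^j-b=\sum_kB_{ik}q_{ik}^j(w_k-R_i^j)^+,\qquad B_{ik}=\frac{\beta}{1-\beta(1-\delta_{ik})}.
\end{equation}
Workers optimize if $\alpha_{ik}^j=1$ when $w_k>R_i^j$ and $\alpha_{ik}^j=0$ when $w_k<R_i^j$. We call $R_i^j-b$ the \emph{value of search}. Let
\[
\Gamma_{ik}^j=\sum_{l>k}B_{il}q_{il}^j(w_l-w_k).
\]

\begin{lemma}\label{worker}
Suppose that workers optimize.
\begin{enumerate}[label=(\arabic*)]
\item $R_i^j-w_k$ has the same sign as $\Gamma_{ik}^j-(w_k-b)$. This remains true if each $q_{il}^j$ in $\Gamma_{ik}^j$ is replaced by $q_{il}^j\alpha_{il}^j$.
\item If the top sector screens, then $R_i^j$ is strictly increasing in $i$. Hence each vector $(\alpha_{1k}^j,\dots,\alpha_{nk}^j)$ has the form $(1,\dots,1,a,0,\dots,0)$, and any two such vectors are ordered coordinatewise.
\end{enumerate}
\end{lemma}

The proof is in the appendix, as are those of the propositions below.

\subsection{Firms' Problem}

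The gain from making an offer at signal $\theta$ is proportional to $\sum_iu_i^j\alpha_{ik}^jf_i(\theta)W_{ik}$. By the monotone likelihood ratio property, a threshold rule is optimal for an unregulated firm. We consider threshold rules under regulation as well. The expected profit from a meeting is
\begin{equation}\label{profit}
\Pi_k=\frac{\sum_j\lambda^j\sum_iu_i^j\alpha_{ik}^jA_i(s_k^j)W_{ik}}{\sum_j\lambda^j\sum_iu_i^j}.
\end{equation}

\begin{definition}
A \emph{steady state} consists of meeting probabilities, thresholds, optimal acceptance rules, and the allocation (\ref{ss}). It is an \emph{unregulated equilibrium} if each firm's thresholds maximize (\ref{profit}) given the pool of unemployed and the acceptance rules, $p_k>0$ only if $\Pi_k=\max_l\Pi_l$, and $c=\beta\nu\max_l\Pi_l$, where $\nu\in(0,1]$ is the probability that a vacancy meets a worker.
\end{definition}

\subsection{Quotas}

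For any variable $X$, write $\Delta X=X^m-X^f$. Hires per member of group $j$ are $H_k^j=\sum_iu_i^jq_{ik}^j\alpha_{ik}^j$. The \emph{employment quota} requires
\begin{equation}\label{quota}
\sum_i\Delta E_{ik}=0\qquad\text{for }k=1,\dots,K,
\end{equation}
and the \emph{hiring quota} requires $\Delta H_k=0$ in these sectors. The two coincide if there are no dismissals. In an equilibrium under a quota, each covered firm maximizes profit subject to the quota holding in expectation for its own recruits. An unregulated equilibrium that satisfies a quota is therefore an equilibrium under that quota.

A steady state has \emph{complete parity} if employment and hires per capita are equal across groups in all sectors, including sector $0$. The groups then also have the same unemployment rate, the same separation flows and the same wage distribution.

We measure inequality between equally skilled workers by the dissimilarity index
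\[
d=\frac12\sum_i\Big(|\Delta u_i|+\sum_k|\Delta E_{ik}|\Big)\in[0,1].
\]
If $d=0$, then $q_{ik}^j\alpha_{ik}^j$ does not depend on $j$. Since (\ref{res}) can be written as $R_i^j-b=\sum_kB_{ik}q_{ik}^j\alpha_{ik}^j(w_k-R_i^j)$, equally skilled men and women then also have the same value of search.

\section{Markets in Which Quotas Work}

The results in this section hold for arbitrary thresholds and meeting probabilities, so they do not depend on how the quota is enforced.

\begin{proposition}\label{twosectors}
Let $K\leq2$ and let $n$ be arbitrary. If a steady state satisfies the employment quota and the top sector screens, then $d=0$.
\end{proposition}

Suppose that men are favored in one sector and women in the other. Then one of the two quotas is violated, and which one depends on who is more willing to take low tech jobs. Suppose instead that men are favored in both. Then the men outside the high tech sectors are as numerous as the women, but more likely to obtain a top job, so the top sector employs too many men.

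\begin{proposition}\label{twoskills}
Let $n=2$ and let $K$ be arbitrary. If a steady state satisfies the employment quota, the top sector screens, and workers of skill 1 accept every offer, then $d=0$.
\end{proposition}

The idea is that the group whose skilled workers are pickier cannot have more of them unemployed. If it did, the quota would force firms to raise its standards, and its skilled workers would not be the pickier ones.

\section{Discrimination with Equal Head Counts}

\begin{proposition}\label{main}
Fix $n,K\geq3$, $\eta>0$, and any $\beta$, $b$ and group sizes. There is an economy without dismissals that has an unregulated equilibrium with complete parity in which:
\begin{enumerate}[label=(\arabic*)]
\item $d>1-\eta$;
\item $R_i^f-b<\eta(R_i^m-b)$ for $i=1,2$, and $\sum_i\psi_i(R_i^f-b)<\eta\sum_i\psi_i(R_i^m-b)$;
\item a fraction less than $\eta$ of each group has skill above 2, and a fraction less than $\eta$ works in sectors above 2;
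\item all high tech sectors are active, the top sector screens, and workers of skill 1 accept every offer.
\end{enumerate}
The low tech sector is inactive in this equilibrium.
\end{proposition}

To see how the equilibrium works, take $n=K=3$. Vacancies are plentiful in sector 1 and scarce in sector 2. Men of skill 2 nearly always wait for a better offer than sector 1. They accept it just often enough that sector 1, like sector 2, is willing to hire every man. Men of skill 1 are therefore quickly absorbed by sector 1.

Women of skill 2 accept sector 1 jobs, so they leave the pool quickly and most unemployed women have skill 1. Both sectors respond by screening women. The standard in sector 2 makes waiting unattractive for women of skill 2. The standard in sector 1 all but excludes women of skill 1, who remain in the pool until a lucky signal takes them into sector 2. The two sectors thus employ equal numbers from each group, with opposite skills.

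This leaves more women than men of skills 1 and 2 unemployed, and the third skill and the third sector conceal the discrepancy. Some waiting men of skill 2 pass the screen in sector 3. That sector therefore sets a higher standard for men, and men of skill 3 spend longer in unemployment. The effects offset each other, both in unemployment and in sector 3 employment. When turnover is low there is little unemployment to offset, so a very small third skill group is enough.

Notice that complete parity forces the groups to have the same average income in steady state. They differ in which workers earn it, and in the prospects of a worker who starts out unemployed. Also, the few women of skill 3 are favored.

Combining the three propositions gives the exact boundary.

\begin{corollary}
Consider, across all economies with $n$ skills and $K$ high tech sectors, the equilibria under the employment quota in which the top sector screens and workers of skill 1 accept every offer. If $\min\{n,K\}\leq2$, then $d=0$ in all of them. Otherwise the supremum of $d$ is $1$.
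\end{corollary}

Because no constraint binds in Proposition~\ref{main}, the failure is not specific to quotas. Call a system of restrictions, taxes and subsidies on firms a \emph{head count policy} if it has two properties whenever the market is at complete parity. No subsidy is available, and a firm that hires and employs the groups in population proportions is neither restricted nor taxed. Such a policy leaves the equilibrium payoffs in Proposition~\ref{main} unchanged and makes no deviation more profitable. Hence:

\begin{corollary}
The equilibrium in Proposition~\ref{main} remains an equilibrium under every head count policy.
\end{corollary}

The construction has three special features. Parameters are tuned to give exact parity, the low tech sector is inactive, and men of skill 2 randomize. Each can be relaxed separately.

\begin{proposition}\label{robust}
Fix $n\geq3$, $K=3$ and $\eta>0$.
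\begin{enumerate}[label=(\alph*)]
\item The economy in Proposition~\ref{main} can be chosen so that the following holds for every $\gamma>0$. All sufficiently close economies with the same signal densities have an unregulated equilibrium with properties (1)--(4) in which the male to female ratios of per capita unemployment, and of employment and hires in each active sector, are within $\gamma$ of one.
\item Some economy has an unregulated equilibrium with properties (1)--(4) that satisfies both quotas and has an active low tech sector.
\item Some economy has an equilibrium under both quotas with properties (1)--(4) in which no worker is indifferent about any offer.
\end{enumerate}
\end{proposition}

By part (a), a quota that allows any positive margin fails on an open set of parameters.

\section{Numerical Example: Counting Hires}

In their Section 8, \citet{GN} apply the quota to the high tech sector only. Suppose that it covers low tech firms as well. If it counts employment, it still works: apply Proposition~\ref{twosectors} with $p_0=0$ and the low tech firms as sector 1. If it counts hires, it can fail.

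Call the two skills qualified ($q$) and unqualified ($u$), and the two sectors $l$ and $h$. We use Gu and Norman's signals $f_q(\theta)=2\theta$ and $f_u(\theta)=2(1-\theta)$, so that $A_q(s)=1-s^2$ and $A_u(s)=(1-s)^2$. The groups are of equal size, a fraction $133/583$ is qualified, $\phi=1/36$ and $r=2/63$. Given $\beta$, $b$ and $w_h$, choose $w_l$ so that a qualified worker is indifferent about low tech jobs when high tech offers arrive with probability $3/8$. Choose outputs and units so that the match values are $W_q=93$, $W_u=-11$ and $W_l=443/20$.

Let $p_h=4/9$. High tech firms use the thresholds $1/4$ for men and $1/2$ for women. Low tech firms use $0$ for men and $1/2$ for women. High tech offers then reach qualified men with probability $5/12$, qualified women with probability $1/3$, and the unqualified with probability at most $1/4$. So only qualified men refuse low tech jobs. Up to scale, the steady state is as follows.

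\begin{center}
\begin{tabular}{lccc}
\toprule
& Unemployed & $36\times$ low tech hires & $36\times$ high tech hires\\
\midrule
Qualified men & 7 & 0 & 105\\
Unqualified men & 15 & 300 & 135\\
Qualified women & 4 & 60 & 48\\
Unqualified women & 48 & 240 & 192\\
\bottomrule
\end{tabular}
\end{center}

Employment is 36 times hires, except that for the unqualified in high tech jobs it is $9/19$ of this amount. Each group therefore has $112$ qualified and $7200/19$ unqualified workers, as required. Hires are equal across groups in both sectors.

A low tech firm hires every willing man and as many women as the quota allows. It is indifferent about which women to refuse. At a high tech firm the marginal man is qualified with probability $7/52$ and is worth $3$. The marginal woman is qualified with probability $4/52$ and is worth $-3$. The thresholds thus maximize the Lagrangian with multiplier $3$ on the quota, so they are optimal. Finally, the sectors are equally profitable, since $(153\cdot93-327\cdot11)/16=600\,W_l/20$.

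In this equilibrium $15/16$ of the qualified men, but only $3/7$ of the qualified women, hold high tech jobs. Low tech firms must turn women away to meet their quota, and this supplies high tech firms with so many female applicants that they can meet theirs while holding women to a higher standard.

\section{Discussion: A Weighted Quota}

Head counts can mislead because the pool of applicants is itself a product of unequal treatment. A representative sample of each group can nevertheless be assembled from that pool. Exogenous displacement does not select on skill, an idea familiar from \citet{GK}. The workers displaced at the end of the previous period are thus a random sample of the employed, and those of skill $i$ have mass $\phi(\psi_i-u_i^j)$. If $\widetilde H_k^j$ denotes hires among them, then
\begin{equation}\label{weighted}
H_k^j+\frac1\phi\widetilde H_k^j=\sum_i\psi_iq_{ik}^j\alpha_{ik}^j.
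\end{equation}
The composition of the pool has dropped out. The \emph{weighted quota} requires the left side of (\ref{weighted}) to be equal across groups for $k=1,\dots,K$.

\begin{proposition}\label{repair}
Let $n$ and $K$ be arbitrary. Suppose that a steady state satisfies the weighted quota, and that $\alpha_{ik}^m=\alpha_{ik}^f$ whenever $R_i^m=R_i^f=w_k$. Then $d=0$.
\end{proposition}

The condition on ties holds in the equilibrium of Proposition~\ref{main}, so it is the weighting that rules that equilibrium out. Every symmetric unregulated equilibrium satisfies the weighted quota and so survives it. The regulator needs no information about skills or signals.

\section{Conclusion}

Under the assumptions we have stated, employment quotas equalize steady state outcomes exactly when there are at most two skill levels or at most two high tech sectors. Beyond that boundary, an unregulated market can allocate two identical groups in almost opposite ways while all employment and hiring counts agree. A policy that rules this out must use more information, and one period of employment history is enough when indifferent workers behave alike.

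\appendix
\section{Appendix: Omitted Proofs}

\subsection{Proof of Lemma~\ref{worker}}

\begin{proof}
We drop the superscript $j$. The function $R\mapsto b-R+\sum_lB_{il}q_{il}(w_l-R)^+$ is strictly decreasing, vanishes at $R_i$, and equals $\Gamma_{ik}-(w_k-b)$ at $w_k$. This proves the first claim, and shows that $R_i<w_K$. If $R_i\leq w_k$, then $\alpha_{il}=1$ for $l>k$, so the replacement changes nothing. If $R_i>w_k$, then
\[
w_k-b<R_i-b=\sum_{l>k}B_{il}q_{il}\alpha_{il}(w_l-R_i)\leq\sum_{l>k}B_{il}q_{il}\alpha_{il}(w_l-w_k).
\]
For (2), each $B_{il}q_{il}$ is nondecreasing in $i$. If the top sector screens, then $q_{iK}>0$, and from $i$ to $i+1$ either $q_{iK}$ rises or $\delta_{iK}$ falls. So $B_{iK}q_{iK}$ is strictly increasing. Since $R_i<w_K$, so is the solution to (\ref{res}).
\end{proof}

\subsection{Proof of Proposition~\ref{twosectors}}

\begin{proof}
If $K=1$, insert an inactive sector between the two existing ones, so that $K=2$. If sector 1 employs nobody, reset $s_1^m=s_1^f=1$, which affects neither (\ref{ss}) nor (\ref{res}). We may thus assume that $s_1^m\neq s_1^f$ only if sector 1 employs somebody, in which case it employs members of both groups. Up to relabeling the groups there are two cases.

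\medskip\noindent\textbf{Case 1: $s_2^m<s_2^f$ and $s_1^m>s_1^f$.}
Here $\Gamma_{i1}^m>\Gamma_{i1}^f$, so $\alpha_{i1}^m\leq\alpha_{i1}^f$. Hence $x_{i1}^m\leq x_{i1}^f$ and $x_{i2}^m>x_{i2}^f$ for all $i$. By Lemma~\ref{worker}(2), either $x_{i0}^m\leq x_{i0}^f$ for all $i$, or $x_{i0}^m\geq x_{i0}^f$ for all $i$. In the first event (\ref{ss}) gives $\Delta E_{i2}>0$ for all $i$. In the second it gives $\Delta E_{i1}\leq0$ for all $i$, strictly whenever $E_{i1}^f>0$. Both contradict (\ref{quota}).

\medskip\noindent\textbf{Case 2: $s_2^m\leq s_2^f$ and $s_1^m\leq s_1^f$.}
If either inequality is strict, then $\Gamma_{i0}^m>\Gamma_{i0}^f$, so $x_{i0}^m\leq x_{i0}^f$ for all $i$. If neither is, Lemma~\ref{worker}(2) lets us label the groups so that the same holds. Define
\[
N_i^j=u_i^j+E_{i0}^j=\psi_i\Big(1+\frac{x_{i1}^j+x_{i2}^j}{1+x_{i0}^j}\Big)^{-1},
\qquad
\zeta_i^j=\frac{z_{i2}^j}{1+x_{i0}^j}.
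\]
Then $E_{i2}^j=\zeta_i^jN_i^j$. Moreover $\zeta_i^m\geq\zeta_i^f>0$, and $\zeta_i^m$ is strictly increasing in $i$. In particular,
\begin{equation}\label{z1}
\Delta E_{i2}\geq\zeta_i^m\Delta N_i.
\end{equation}
Choose a skill $t$ such that $\alpha_{i1}^m=1$ for $i<t$ and $\alpha_{i1}^m=0$ for $i>t$. We claim that
\begin{equation}\label{z2}
\Delta E_{i2}\geq\zeta_t^m\Delta N_i\quad\text{for all }i,\text{ strictly if }i\neq t\text{ and }\Delta N_i\neq0.
\end{equation}
For $i=t$ this is (\ref{z1}). For $i<t$ we have $x_{i1}^m\geq x_{i1}^f$, so $\Delta N_i\leq0$, and the claim follows from (\ref{z1}) and $\zeta_i^m<\zeta_t^m$. For $i>t$ with $\Delta N_i\geq0$ it follows from (\ref{z1}) and $\zeta_i^m>\zeta_t^m$. For $i>t$ with $\Delta N_i<0$ we use $E_{i1}^m=0$, which gives $\Delta E_{i2}=-\Delta N_i-\Delta E_{i1}>0>\zeta_t^m\Delta N_i$.

By (\ref{quota}), both sides of (\ref{z2}) sum to zero over $i$, so every inequality is an equality. Hence $\Delta N_i=0$ for $i\neq t$, and therefore also for $i=t$. It follows that $\Delta E_{i2}=0$, and then that $\Delta E_{i1}=0$. Finally $\zeta_i^m=\zeta_i^f$. Since $z_{i2}^m\geq z_{i2}^f$ and $x_{i0}^m\leq x_{i0}^f$, this forces $x_{i0}^m=x_{i0}^f$. Thus $\Delta u_i=\Delta E_{i0}=0$.
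\end{proof}

\subsection{Proof of Proposition~\ref{twoskills}}

\begin{proof}
Label the groups so that $R_2^m\geq R_2^f$ and $\alpha_{2k}^m\leq\alpha_{2k}^f$ for all $k$. This is possible because, if the reservation wages are equal, the acceptance rules differ in at most one sector. Let $\ell=p_0/\phi$. By (\ref{quota}), the groups have the same mass outside the high tech sectors. As $\alpha_{20}^m\leq\alpha_{20}^f$, this implies
\begin{equation}\label{outside}
(1+\ell)\Delta u_1+(1+\ell\alpha_{20}^f)\Delta u_2\geq0.
\end{equation}

Suppose that $\Delta u_2>0$. Then $\Delta u_1\geq-\Delta u_2$. Everybody accepts offers from a sector $k\geq1$ with $w_k>R_2^m$, so its quota reads
\[
\sum_iz_{ik}^m\Delta u_i+\sum_iu_i^f\Delta z_{ik}=0.
\]
The first sum is at least $(z_{2k}^m-z_{1k}^m)\Delta u_2$, which is nonnegative, and positive for $k=K$. Since $\Delta z_{1k}$ and $\Delta z_{2k}$ have the same sign, $q_{2k}^m\leq q_{2k}^f$ in all these sectors, strictly for $k=K$. Also $q_{20}^m=q_{20}^f$. Hence
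\[
R_2^m-b<\sum_kB_{2k}q_{2k}^f(w_k-R_2^m)^+,
\]
so $R_2^f>R_2^m$, a contradiction.

Thus $\Delta u_2\leq0$, and (\ref{outside}) gives $\Delta u_1\geq0$. If $\Delta E_{2k}>0$ for some $k\geq1$, then $z_{2k}^m>z_{2k}^f$. But then $z_{1k}^m>z_{1k}^f$ and $\Delta E_{1k}>0$, which violates (\ref{quota}). Also $\Delta E_{20}\leq0$. So $\Delta u_2$ and all the $\Delta E_{2k}$ are nonpositive. They sum to zero, so they all vanish. Now (\ref{quota}) gives $\Delta E_{1k}=0$ for $k\geq1$. Hence $(1+\ell)\Delta u_1=0$, and $\Delta E_{10}=\ell\Delta u_1=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{main}}

\begin{proof}
We take $K=3$ until the last step. We first write down the allocation and then find parameters that support it. Throughout, $\e>0$ is small. We write $X\sim Y$ if $X/Y\to1$ as $\e\to0$, and $X\asymp Y$ if the ratio has a finite positive limit. Set $r_{ik}=0$ and $p_0=0$, and let the thresholds be
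\[
s_1^m=s_2^m=0,\qquad s_2^f=\tfrac15,\qquad s_1^f=\tfrac25,\qquad s_3^f=\tfrac35,\qquad s_3^m=\tfrac45.
\]
Workers of skill $i\geq3$ accept only sector 3. Workers of skills 1 and 2 accept sectors 1, 2 and 3, except that men of skill 2 accept sector 1 with a probability $\alpha$ defined below. We leave masses unnormalized, since (\ref{ss}) is homogeneous in them.

\medskip\noindent\textbf{Step 1: Skills 1 and 2.} Their allocation is
\begin{center}
\begin{tabular}{lcccc}
\toprule
& $u_i^j$ & $E_{i1}^j$ & $E_{i2}^j$ & $E_{i3}^j$\\
\midrule
Men, skill 1 & $\e^{34}$ & $a_1$ & $\e^{7}$ & $\e^{40}$\\
Men, skill 2 & $a_4\e^{27}$ & $\e$ & $a_4$ & $a_5\e^{24}$\\
Women, skill 1 & $\e^{24}$ & $\e$ & $a_2$ & $\e^{27}$\\
Women, skill 2 & $\e^{30}$ & $a_3$ & $\e^{5}$ & $\e^{25}$\\
\bottomrule
\end{tabular}
\end{center}
The constants are chosen in turn. First, $a_1$ and $a_2$ make the rows for skill 1 sum to one. Next, $a_3$ equates male and female employment in sector 1, and $a_4$ does so in sector 2. Last, $a_5$ solves
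\[
\e^{34}+\e^{40}+a_4\e^{27}+a_5\e^{24}=\e^{24}+\e^{27}+\e^{30}+\e^{25},
\]
which equates the groups' totals over the first and last columns together. All five constants tend to one. The groups have the same total mass in the table, so the two rows for skill 2 also have equal sums.

Let $L_1=a_1\e^{-34}$, $L_2=\e^{-27}$ and $L_3=\e^{-18}$. Set $\phi=1/\sum_kL_k$ and $p_k=\phi L_k$, so that
\[
p_1\sim1,\qquad p_2\sim\e^7,\qquad p_3\sim\e^{16}.
\]
Read $x_{ik}^j=E_{ik}^j/u_i^j$ from the table. Then $x_{11}^m=L_1$ and $x_{12}^m=x_{22}^m=L_2$, as the zero thresholds require. Set $\alpha=x_{21}^m/L_1\sim\e^8$. Writing $A_{it}=A_i(t/5)$, the remaining entries satisfy (\ref{ss}) if, for $i=1,2$, we define
\[
A_{i1}=x_{i2}^f/L_2,\qquad A_{i2}=x_{i1}^f/L_1,\qquad A_{i3}=x_{i3}^f/L_3,\qquad A_{i4}=x_{i3}^m/L_3.
\]

\medskip\noindent\textbf{Step 2: Signals.}
For $i\geq3$ and $1\leq t\leq4$ let $A_{it}=((i-2)\e)^t$. For all $i$ let $A_{i0}=1$ and $A_{i5}=0$. Up to factors that tend to one, the $A_{it}$ are
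\begin{center}
\begin{tabular}{lccccc}
\toprule
& $t=0$ & $t=1$ & $t=2$ & $t=3$ & $t=4$\\
\midrule
$i=1$ & $1$ & $\e^3$ & $\e^{11}$ & $\e^{21}$ & $\e^{24}$\\
$i=2$ & $1$ & $\e^2$ & $\e^{4}$ & $\e^{13}$ & $\e^{15}$\\
$i=3$ & $1$ & $\e$ & $\e^{2}$ & $\e^{3}$ & $\e^{4}$\\
\bottomrule
\end{tabular}
\end{center}
Let $I_t=[t/5,(t+1)/5)$ for $t=0,\dots,4$, with $I_4$ closed. On $I_t$ define
\[
f_i(\theta)=(A_{it}-A_{i,t+1})\frac{\exp(\e i\theta)}{\int_{I_t}\exp(\e iv)\,dv}.
\]
These are positive densities with the required tails, and $f_i(\theta)\sim5A_{it}$ uniformly on $I_t$. Each $f_{i+1}/f_i$ is strictly increasing within each interval. Across the five intervals,
\[
f_2/f_1\sim1,\ \e^{-1},\ \e^{-7},\ \e^{-8},\ \e^{-9},\qquad
f_3/f_2\sim1,\ \e^{-1},\ \e^{-2},\ \e^{-10},\ \e^{-11},
\]
and $f_{i+1}/f_i\to((i-1)/(i-2))^t$ for $i\geq3$. So all jumps are upward, and the likelihood ratios are strictly increasing on $[0,1]$.

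\medskip\noindent\textbf{Step 3: Higher skills and parity.}
Give each skill $i\geq3$ the mass $\mu$ in both groups. For these skills $x_{i3}^m=L_3A_{i4}\asymp\e^{-14}$ and $x_{i3}^f=L_3A_{i3}\asymp\e^{-15}$. Total unemployment is equal across groups if
\[
\mu\sum_{i\geq3}\Big(\frac1{1+x_{i3}^m}-\frac1{1+x_{i3}^f}\Big)=u_1^f+u_2^f-u_1^m-u_2^m.
\]
The right side is $\sim\e^{24}$, so this defines $\mu\asymp\e^{10}$. Then $u_i^m\asymp\e^{24}$ and $u_i^f\asymp\e^{25}$ for $i\geq3$. The groups now have equal total mass, equal unemployment, and equal employment in sectors 1 and 2. They therefore have equal employment in sector 3. Hires are $\phi$ times employment, so there is complete parity.

The total mass of a group tends to 2, and the four entries $a_1,\dots,a_4$ give $d\to1$. This proves (1). Property (3) follows from the table and $\mu\to0$.

\medskip\noindent\textbf{Step 4: Workers.}
All $B_{ik}$ equal $B=\beta/(1-\beta+\beta\phi)\to\beta/(1-\beta)$. Let $w_2=b+1$ and $w_3=b+\e^{-21}$, and let $w_1$ solve
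\begin{equation}\label{indiff}
w_1-b=\Gamma_{21}^m=B\big[p_2(w_2-w_1)+q_{23}^m(w_3-w_1)\big].
\end{equation}
The relevant offer probabilities are
\[
q_{21}^f\sim\e^4,\qquad q_{22}^f\sim\e^9,\qquad q_{23}^f\sim\e^{29},\qquad q_{23}^m\sim\e^{31},
\]
and $q_{i3}^m\asymp\e^{20}$, $q_{i3}^f\asymp\e^{19}$ for $i\geq3$. Thus $w_1-b\asymp\e^7$, and $b<w_1<w_2<w_3$. We apply Lemma~\ref{worker}(1).
\begin{itemize}
\item For $i\geq3$ we have $\Gamma_{i2}^m\asymp\e^{-1}$ and $\Gamma_{i2}^f\asymp\e^{-2}$. Both exceed $w_2-b$, so these workers strictly prefer to refuse sectors 1 and 2.
\item For $i\leq2$ we have $\Gamma_{i2}^j=O(\e^8)$, so these workers strictly prefer to accept sector 2.
\item For $i\leq2$ we have $\Gamma_{i1}^f=O(\e^8)$. Also $\Gamma_{11}^m<\Gamma_{21}^m=w_1-b$. So men of skill 2 are indifferent about sector 1, and the others strictly prefer to accept it.
\end{itemize}
Choose $w_0$ strictly between $\max\{R_1^m,R_2^f\}$ and $w_1$. Since $p_0=0$, this affects no reservation wage. Workers of skill 1 then accept every offer, and the thresholds $s_3^j$ are interior, so (4) holds.

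For $i\leq2$, equation (\ref{res}) gives
\[
R_i^m-b\geq Bp_2(w_2-w_1)\asymp\e^7,\qquad R_i^f-b\leq B\sum_kq_{2k}^f(w_k-b)=O(\e^8).
\]
For $i\geq3$ it gives $R_i^j-b=O(\e^{-2})$, while $\psi_i=O(\e^{10})$. This proves (2).

\medskip\noindent\textbf{Step 5: Firms.}
Call skills $i\geq2$ qualified for sectors 1 and 2, and skills $i\geq3$ qualified for sector 3. Let $W_{ik}=C_k>0$ for qualified skills and $W_{ik}=-\omega_kC_k$ for the others. An offer is then profitable if and only if
\[
\frac{\sum_{i\text{ qualified}}u_i^j\alpha_{ik}^jf_i(\theta)}{\sum_{i\text{ unqualified}}u_i^j\alpha_{ik}^jf_i(\theta)}>\omega_k.
\]
These odds are increasing in $\theta$, so it is enough to check the intervals $I_t$ adjacent to each threshold. Steps 1--3 give the following orders of magnitude, and we choose $\omega_k$ as shown.
\begin{center}
\begin{tabular}{clcccc}
\toprule
Sector & Group & Threshold & Odds just below & $\omega_k$ & Odds just above\\
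\midrule
1 & men & $0$ & -- & $\e^{3}$ & $\e$\\
1 & women & $2/5$ & $\e^{5}$ & $\e^{3}$ & $\e^{-1}$\\
2 & men & $0$ & -- & $\e^{11/2}$ & $\e^{-7}$\\
2 & women & $1/5$ & $\e^{6}$ & $\e^{11/2}$ & $\e^{5}$\\
3 & men & $4/5$ & $\e^{-13}$ & $\e^{-27/2}$ & $\e^{-14}$\\
3 & women & $3/5$ & $\e^{-7}$ & $\e^{-27/2}$ & $\e^{-15}$\\
\bottomrule
\end{tabular}
\end{center}
For small $\e$, every threshold is therefore strictly optimal and $\Pi_1,\Pi_2,\Pi_3>0$. Since $\Pi_k$ is proportional to $C_k$, we can choose the $C_k$ so that these profits have a common value $\Pi$. We take $\Pi$ small enough that all outputs $y_{ik}=w_k+(1-\beta+\beta\phi)W_{ik}$ are positive. Choose $y_0$ so that $0<W_{i0}<\Pi$, which implies $\Pi_0<\Pi$, and let $c=\beta\Pi/2$. The entry conditions hold with $\nu=1/2$.

\medskip\noindent\textbf{Step 6: More sectors.}
If $K>3$, replace sector 3 by $K-2$ sectors, each with meeting probability $p_3/(K-2)$ and with the thresholds, qualified skills and $\omega_3$ of sector 3. Give them distinct wages that average $w_3$ and lie within 1 of it. These wages exceed all reservation wages, so (\ref{res}) has the same solutions as before. Employment in sector 3 is split equally among the new sectors, which preserves complete parity and (1)--(4). Choose the $C_k$ as in Step 5.
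\end{proof}

\subsection{Proof of Proposition~\ref{robust}}

\begin{proof}
We refer to the steps of the preceding proof.

\medskip\noindent\textbf{To show (a).}
Hold the thresholds and all acceptance rules except $\alpha$ fixed, and let $p_1=1-p_2-p_3$. The level of $\nu$ adjusts freely near $1/2$. All other equilibrium conditions are strict inequalities, uniformly in $\theta$, except for
\[
\log\frac{\Gamma_{21}^m}{w_1-b}=0,\qquad\log\frac{\Pi_2}{\Pi_1}=0,\qquad\log\frac{\Pi_3}{\Pi_1}=0.
\]
These equations are smooth in the parameters and in $(\log p_2,\log p_3,\log\alpha)$. By the implicit function theorem and continuity, it suffices to show that their Jacobian in the latter variables is nonsingular for small $\e$.

The two terms in (\ref{indiff}) are of order $\e^7$ and $\e^{10}$, and neither depends on $\alpha$. So the first row tends to $(1,0,0)$, and its last entry is exactly zero. Up to a factor common to all sectors, $\Pi_k=C_kS_k/p_k$, where
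\[
S_k=\sum_j\lambda^j\Big(\sum_{i\text{ qualified}}E_{ik}^j-\omega_k\sum_{i\text{ unqualified}}E_{ik}^j\Big).
\]
We have $S_1\sim\lambda^fE_{21}^f$, $S_2\sim\lambda^mE_{22}^m$ and $S_3\sim\sum_j\sum_{i\geq3}\lambda^jE_{i3}^j\asymp\e^{10}$, and in each case every other term is of smaller order.

By (\ref{ss}), the elasticity of $E_{ik}^j$ with respect to $x_{il}^j$ is $\mathbf 1\{k=l\}$ minus the fraction of such workers employed in sector $l$. It is bounded by one in absolute value. It tends to zero for the leading terms above, because the fraction of those workers employed in sector $k$ tends to one. The elasticities of $p_1$ with respect to $p_2$ and $p_3$ also tend to zero. Hence $\partial\log S_k/\partial\log p_l\to0$ for $l=2,3$.

A change in $\alpha$ affects only men of skill 2. The derivatives of $E_{21}^m$, $E_{22}^m$ and $E_{23}^m$ with respect to $\log\alpha$ are $\sim\e$, $\sim-\e$ and $O(\e^{25})$. So those of $\log S_1$, $\log S_2$ and $\log S_3$ are $\sim\e\lambda^m/\lambda^f$, $\sim-\e$ and $O(\e^{3/2})$. After its last column is divided by $\e$, the Jacobian therefore tends to
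\[
\begin{pmatrix}1&0&0\\-1&0&-1/\lambda^f\\0&-1&-\lambda^m/\lambda^f\end{pmatrix},
\]
whose determinant is $-1/\lambda^f\neq0$.

\medskip\noindent\textbf{To show (b).}
Add $L_0=\e$, with $\phi=1/\sum_{k\geq0}L_k$ and $p_k=\phi L_k$. Let men of skill 1 and women of skills 1 and 2 accept sector 0, and let all others refuse it. Read the first column of the table in Step 1 as $u_i^j+E_{i0}^j$, so that $u_i^j$ is the entry divided by $1+\e$ in the three accepting rows. Multiply $L_1$ and $L_2$ by $1+\e$, and replace $a_4\e^{27}$ by $a_4/L_2$ throughout. Define $\alpha$ and the $A_{it}$ as before, and choose $\mu$ to equate $\sum_i(u_i^j+E_{i0}^j)$ across groups. Both quotas hold, and all the asymptotic relations are unchanged.

As $w_0\uparrow w_1$, we have $\Gamma_{i0}^j\to\Gamma_{i1}^j$. So for $w_0$ just below $w_1$, the workers who strictly prefer to accept sector 1 also accept sector 0. All others have $R_i^j\geq w_1$ and refuse it. In Step 5, choose $y_0$ so that $\Pi_0=\Pi$.

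\medskip\noindent\textbf{To show (c).}
In Step 1 replace $E_{21}^m=\e$ by $0$, so that $\alpha=0$ and $a_3=a_1-\e$. In Step 4 lower $w_1$ slightly, so that $\Gamma_{11}^m<w_1-b<\Gamma_{21}^m$, and then choose $w_0$ as before. All acceptance decisions are now strict. In Step 5 set $W_{i1}=C_1$ for all $i$. A firm in sector 1 hires every willing man and as many women as the quota allows, which is optimal under the quota. The odds in sectors 2 and 3 have the same orders as before, and the rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{repair}}

\begin{proof}
We show by downward induction on $k$ that $q_{ik}^m\alpha_{ik}^m=q_{ik}^f\alpha_{ik}^f$ for all $i$. Suppose this holds in every sector above $k$, which is vacuous for $k=K$. By Lemma~\ref{worker}(1), $R_i^m-w_k$ and $R_i^f-w_k$ have the same sign. Together with the condition on ties, this gives $\alpha_{ik}^m=\alpha_{ik}^f=\alpha_{ik}$. For $k=0$ the claim follows because $q_{i0}^j=p_0$. For $k\geq1$, the weighted quota reads
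\[
\sum_i\psi_i\alpha_{ik}p_k\big[A_i(s_k^m)-A_i(s_k^f)\big]=0.
\]
All the brackets have the same sign, so every term is zero. This completes the induction, and (\ref{ss}) gives $d=0$.
\end{proof}

\end{document}
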